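# The limits of moderate overparameterization: gradient descent on shallow networks can need width $(n/d)^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oymak and Soltanolkotabi proved that gradient descent fits arbitrary labels on $n$ random points in $\mathbb R^d$, using one hidden layer of width $k$ and a smooth activation, once $\sqrt{kd}\gtrsim n$. They left open whether $kd\gtrsim n$ is enough. We show that their condition cannot be weakened beyond $\sqrt k\,d\gtrsim n$, up to a logarithm. For one fixed convex $C^2$ activation and $d^{3/2+\varepsilon}\le n\le d^{2-\varepsilon}$, gradient descent at width $c(n/d)^2/\log n$ converges to a spurious local minimum with probability tending to one. The inputs are i.i.d. uniform on the sphere, and the labels are marginally i.i.d. Gaussian and independent of the initialization. The initial Jacobian is well conditioned from below, and an interpolating network lies nearby. We also prove a convergence guarantee for all even activations that matches this width up to logarithms. As $n$ approaches $d^2$, nearly one hidden unit per sample is therefore necessary, even on random inputs.

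## 1 Introduction

### 1.1 Motivation

Is it the number of parameters that makes a network trainable, or its width? Oymak and Soltanolkotabi [1] gave a guarantee in terms of parameters. On $n$ random inputs with $d\le n\le cd^2$, their Theorem 2.1 shows that $kd\gtrsim n^2$ parameters suffice for gradient descent (GD) to fit any labels. It covers every activation with two bounded derivatives and a nonzero second Hermite coefficient. Their experiments succeed at $kd\approx n$, and they propose closing the gap. Later work showed that about $n$ parameters already make the initial Jacobian nondegenerate [5]. This suggests that the extra factor of $n$ is a defect of the analysis.

We show that a factor of about $n/d$ is real. The second Hermite coefficient, which [1] uses to bound the Jacobian from below, also lets the labels contract half of the hidden units along a chosen direction. If this direction is a training input, those units can all switch off at that input and never return. The effect is governed by $n/(d\sqrt k)$, which can be large when the parameter count is far above $n$.

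### 1.2 Model

We use the model, initialization and scaling of [1]. The inputs $x_1,\dots,x_n$ are i.i.d. uniform on the unit sphere of $\mathbb R^d$ and form the rows of $X$. In [1] the output weights and step size are scaled with $\|y\|$, so that rescaling the labels leaves the iterates unchanged. We therefore normalize $\|y\|=\sqrt n$. The outputs and the loss are
$$
f_i(W)=\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell\,\phi(\langle w_\ell,x_i\rangle),\qquad \mathcal L(W)=\tfrac12\|f(W)-y\|^2 .
$$
Here $k$ is even. Half of the units are *positive* ($a_\ell=1$) and half are *negative* ($a_\ell=-1$). The matrix $W_0\in\mathbb R^{k\times d}$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $(X,y)$. The updates are $W_{t+1}=W_t-\eta\nabla\mathcal L(W_t)$.

We call $\phi$ *admissible* if $|\phi'|,|\phi''|\le B$ and $\mu:=\mathbb E[g\phi'(g)]\neq0$ for $g\sim\mathcal N(0,1)$. Theorem 2.1 of [1] applies to all admissible activations and all step sizes $\eta\le 1/(2B^2\|X\|^2)$.

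### 1.3 Notations

We write $J(W)$ for the Jacobian of $f$, $r_t=f(W_t)-y$ for the residual, and $g_t=J(W_t)^Tr_t$ for the gradient. The norm $\|\cdot\|$ is Euclidean or spectral. Gradients and differences of weight matrices are viewed as vectors, so their norm is the Frobenius norm. The entrywise product is $\odot$. For a sequence $(h_s)$ we abbreviate
$$
\int_t^{t'}h:=\eta\sum_{t\le s<t'}h_s .
$$
All such integrals are sums over actual GD steps. Constants $c,C>0$ may change from line to line and may depend on $\phi$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$, uniformly over the stated parameter ranges.

## 2 Main results

### 2.1 Failure of gradient descent below width $(n/d)^2$

Let $\phi_\star$ be defined by
$$
\phi_\star(0)=\phi_\star'(0)=0,\qquad \phi_\star''(s)=\big(1-\big||s|-2\big|\big)_+ .
$$
This is a smoothing of $(|s|-2)_+$. It is even, convex and $C^2$, vanishes on $[-1,1]$, and is admissible with $B=1$.

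Our labels are random, with signs biased by the distance of the input from the hyperplane $x_1^\perp$. For $i\ge2$ put $\xi_i=\langle x_i,x_1\rangle$. Let $\sigma_i=1$ if $\xi_i^2$ exceeds the median of its distribution, and $\sigma_i=-1$ otherwise. Given $y_1\ne0$ and $\gamma\in[0,1]$, *$\gamma$-tilted labels* are drawn as follows.

- The magnitudes $|y_2|,\dots,|y_n|$ are those of a uniform point on the sphere of radius $\sqrt{n-y_1^2}$, independent of $X$.
- The signs are drawn independently, with $\operatorname{sgn}y_i=-\sigma_i\operatorname{sgn}y_1$ with probability $(1+\gamma)/2$.

Marginally, $(y_2,\dots,y_n)$ is uniform on its sphere.

**Theorem 2.1.** *There is a numerical constant $A$, and for every $\varepsilon>0$ there is $\delta>0$, such that the following holds. Let $\phi=\phi_\star$ and $\eta=\eta_0d/n$ for a fixed $\eta_0\in(0,1/2)$. Suppose*
$$
d^{3/2+\varepsilon}\le n\le d^{2-\varepsilon},\qquad n^{-\delta}\,\frac{n^2}{d^2}\le k\le\frac{n^2}{A^2d^2\log n}.
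$$
*Let $0<|y_1|\le\sqrt k$, and let the labels be $\gamma$-tilted with $\gamma=Ad\sqrt{k\log n}/n$. Then w.h.p.:*

1. *GD converges to a point $W_\infty$ with $f_i(W_\infty)=y_i$ for $i\ge2$ and $f_1(W_\infty)=0$.*
2. *$W_\infty$ is a local minimum of $\mathcal L$, with value $y_1^2/2>0$.*
3. *$\sigma_{\min}(J(W_0))\ge c$, and some $W$ with $\|W-W_0\|\le C\sqrt n$ has zero loss.*

Since $\|X\|^2=(1+o(1))n/d$, these step sizes are among those allowed in [1]. The experiments of [1] use uniform inputs and Gaussian labels. We can keep both marginals and change only their coupling.

**Corollary 2.2.** *For $\phi,\eta,n,d,k$ as in Theorem 2.1, there is a coupling of i.i.d. uniform inputs with i.i.d. $\mathcal N(0,1)$ labels under which GD, scaled as in [1], converges w.h.p. to a local minimum that is not global.*

To see this, draw $y_1$ as the first coordinate of a uniform point on the sphere of radius $\sqrt n$, and apply the theorem conditionally on $y_1$. Then $y$ is uniform on that sphere. Rescaling it to have an independent $\chi_n$-distributed length makes it Gaussian.

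**Parameter count is not enough.** The largest failing network has order $n^2/(d\log n)$ parameters, more than $n\sqrt d$. So Theorem 2.1 of [1] is false under the hypothesis $kd\ge n\,\mathrm{polylog}(n)$.

**Nearly linear width can be necessary.** At $n=d^{2-\varepsilon}$ the failing width exceeds $n^{1-\varepsilon}$. This is close to the width $n\log^2n$ at which fitting only the output layer already interpolates [1, Section 3].

**The failure is permanent.** The theorem describes the limit of the iterates. With $|y_1|=\sqrt k$, the limiting squared error is $(k/n)\|y\|^2$.

### 2.2 Convergence above width $(n/d)^2$

The next result shows that the construction is optimal among even activations.

**Theorem 2.3.** *Let $\phi$ be even and admissible, let $d\le n\le cd^2$, and let $\eta=\bar\eta/(2B^2\|X\|^2)$ with $0<\bar\eta\le1$. The labels may depend on $X$ in any way. If*
$$
k\ge C\log^4 n\,\Big(\frac{n^2}{d^2}+d+\|y\|_\infty^2\Big),
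$$
*then w.h.p. all iterates satisfy*
$$
\|r_t\|\le\Big(1-c\bar\eta\frac dn\Big)^t\|r_0\|,\qquad \sum_{t\ge0}\|W_{t+1}-W_t\|\le C\sqrt n .
$$

A term $\|y\|_\infty^2$ is unavoidable in this generality, since $|f_i|\le\sqrt k\sup|\phi|$ for bounded $\phi$. For $n\ge d^{3/2}$ and $\|y\|_\infty\le n/d$, the first term dominates. The requirement $k\gtrsim n^2/d$ of [1] then improves by a factor of $d$, up to logarithms. By Theorem 2.1, no further polynomial improvement is possible for $d^{3/2+\varepsilon}\le n\le d^{2-\varepsilon}$.

These results do not determine the threshold for softplus or ReLU. The lower bound also needs labels that depend on the inputs, which [1] permits, and is proved for a polynomial window of widths below the threshold.

## 3 Why width matters beyond parameter count

This section is informal. Let $z_\ell=\langle w_\ell,x_1\rangle$ and $\rho=(f_1-y_1)/\sqrt k$, and take $y_1<0$. Expanding the gradient to first order in $z_\ell\xi_i$ gives, in the time variable $\eta t$,
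$$
\dot z_\ell\approx a_\ell\big(\lambda z_\ell-\rho\,\phi'(z_\ell)\big),\qquad \lambda=-\frac1{\sqrt k}\sum_{i\ge2}r_i\,\xi_i^2\,\phi''(\langle w_\ell,x_i\rangle).
$$
Each of the other samples has $\xi_i^2\approx1/d$, and the tilt makes their contributions add up. Initially $\lambda\asymp\gamma\mu\,n/(d\sqrt k)\asymp A\sqrt{\log n}$. The negative units contract at this rate and enter $[-1,1]$ before the residual has had time to decay. From then on $f_1\ge0$, and sample 1 exerts no force on the only units that could fit it.

The difficulty is that one revived unit could undo this. We must control every unit for all time, while the units move a polynomially large distance, about $\sqrt{n/k}$, to memorize the other labels. We do so by comparing with GD on the data projected to $x_1^\perp$, and by resampling one unit at a time.

## 4 Prior art

Global convergence for polynomially wide shallow networks was proved by Du et al. [2], among others, and sharpened in [1]. Song et al. [3] obtain subquadratic width for smooth activations. For ReLU on spherical data with adversarial labels, Razborov [4] needs $k\gg n+(n/d)^4$, up to logarithms, when the first layer is trained. He also discusses the conjecture that $kd\gg n$ suffices.

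Montanari and Zhong [5] and Bombari, Amani and Mondelli [6] bound the smallest eigenvalue of the tangent kernel with nearly $n$ parameters. Their conclusions about GD use a rescaled or specially chosen initialization. Daniely [7] memorizes random signs in one gradient step with nearly optimal size. For quadratic activations, width of order $d$ gives a benign landscape [8, 9]. Theorem 2.1 shows that guarantees of this size do not extend to all the activations and labels covered by [1].

On the negative side, Safran and Shamir [10] exhibit spurious minima of a ReLU population loss. Holzmüller and Steinwart [11] prove that GD fails on essentially one-dimensional data, and Boursier and Flammarion [12] prove failure from small initialization on a small designed data set. Our example has high-dimensional random inputs and a nondegenerate tangent kernel, and it comes with a matching upper bound. We know of no published lower bound of order $(n/d)^2$.

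Several of our tools are borrowed. Damian, Lee and Soltanolkotabi [13] use the linear action of the labels' quadratic component on the hidden weights to prove feature learning. Richards and Kuzborskij [14] derive stability of GD from weak convexity. Leave-one-out analysis of GD trajectories is developed by Ma et al. [15]. Uniform bounds on submatrices of $X$ are used in [4]. Our path-length bound is the classical Łojasiewicz argument.

## 5 Proofs

### 5.1 Preliminaries

Throughout, $\phi$ is even and admissible, $d\le n\le cd^2$, $d\log^3n\le k\le n^3$, and $\eta B^2\|X\|^2\le1/2$. We use standard scalar and matrix concentration inequalities [16, 17]. Let $\Sigma=\mathbb E_{W_0}[J(W_0)J(W_0)^T]$ and $G=(XX^T)^{\odot2}$.

**Lemma 5.1.** *The following hold w.h.p.*

- *(a) $\|X\|\le\sqrt{n/d}+C$, and $|\langle x_i,x_j\rangle|\le C\sqrt{\log n/d}$ for $i\ne j$. Every submatrix of at most $d$ rows of $X$ has squared norm at most $C\log n$.*
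- *(b) $\Sigma\succeq\mu^2G\succeq cI$. If $n\le d^2/\log^2n$, then also $\Sigma\preceq CG$.*
- *(c) $\frac12\Sigma\preceq J(W_0)J(W_0)^T\preceq2\Sigma$ and $\|\phi'(W_0X^T)\|^2\le Cnk/d$.*
- *(d) The spectral norm of $W_0$ is at most $2\sqrt k$, and $\|w_{\ell,0}\|\le2\sqrt d$ and $|\langle w_{\ell,0},x_i\rangle|\le3\sqrt{\log n}$ for all $\ell,i$. Also $\|f(W_0)\|\le2B\sqrt n$ and $\|f(W_0)\|_\infty\le C\sqrt{\log n}$.*

*Proof.* Part (a) follows from [16, Theorem 4.6.1] and union bounds. The lower bounds in (b) are [1, Lemma 6.4 and Appendix E]. For the upper bound, the Hermite expansion is $\Sigma=\sum_{j\text{ odd}}c_j^2(XX^T)^{\odot(j+1)}$ with $\sum c_j^2\le B^2$. By Gershgorin's theorem, the Hadamard powers with $j\ge3$ have norm at most $C$.

Part (c) is the matrix Chernoff inequality over the units. In the first claim the summands, normalized by $\Sigma$, have norm at most $Cn/(dk)$. In the second they have norm at most $B^2n$, and their mean is at most $B^2\|X\|^2I$ by oddness of $\phi'$ and the Gaussian Poincaré inequality. Part (d) is Gaussian concentration, using $\sum a_\ell=0$. ∎

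For $v\in\mathbb R^n$ define the force field and its Lipschitz constant,
$$
F_v(w)=\frac1{\sqrt k}\sum_i v_i\phi'(\langle w,x_i\rangle)x_i,\qquad N(v)=\sup_w\|\nabla F_v(w)\| .
$$
Row $\ell$ of $J(W)^Tv$ is $a_\ell F_v(w_\ell)$. The field $F_v$ is odd, and $\|F_v(w)\|\le B\|X\|\|v\|/\sqrt k$. In particular $\|J\|\le B\|X\|$.

Sort the $|v_i|$ and split them into blocks of size $d$. The maximum of each block is at most the mean of the previous one, so Lemma 5.1(a) gives
$$
\|X^T\operatorname{diag}(v)X\|\le C\log n\,\big(\|v\|_\infty+\|v\|_1/d\big).\tag{5.1}
$$
With $\Gamma:=n/(d\sqrt k)$ and $L:=C\log n/\sqrt k$, it follows that
$$
N(v)\le C\log n\Big(\frac{\|v\|_\infty}{\sqrt k}+\Gamma\frac{\|v\|}{\sqrt n}\Big)\le L\|v\|.\tag{5.2}
$$
Since $\|(J(W)-J(W'))^Tv\|\le N(v)\|W-W'\|$, the Jacobian is $L$-Lipschitz. For any vectors $m_i$, Schur's inequality [1, Lemma 6.5] and (5.1) give
$$
\Big\|\sum_iv_i\,m_i\otimes x_i\Big\|^2\le C\log n\Big(\max_i\|m_i\|^2+\frac1d\sum_i\|m_i\|^2\Big)\|v\|^2.\tag{5.3}
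$$
Along a GD step the residual norm is at most $2\|r_t\|$, so the Hessian of $\mathcal L$ has norm at most $B^2\|X\|^2+2L\|r_t\|$. As $\eta L\sqrt n=o(1)$, any run with $\|r_0\|\le C\sqrt n$ satisfies
$$
\mathcal L(W_{t+1})\le\mathcal L(W_t)-\tfrac\eta2\|g_t\|^2.\tag{5.4}
$$

### 5.2 Stability and resampling

The next two lemmas are proved in Appendix A. The first applies to the whole network or to any subset of its units.

**Lemma 5.2 (Stability).** *Suppose arbitrary sequences satisfy*
$$
W_{t+1}=W_t-\eta J(W_t)^Tr_t,\qquad W'_{t+1}=W'_t-\eta J(W'_t)^Tr'_t+\eta h_t,\qquad f(W_t)-f(W'_t)=q_t+p_t,
$$
*where $q_t=r_t-r'_t$. Let $D_t=W_t-W'_t$, and suppose $N(r_t),N(r'_t)\le\nu_t\le1/(4\eta)$. Then*
$$
\|D_{t+1}+\eta h_t\|^2\le(1+3\eta\nu_t)\|D_t\|^2-\eta\|q_t\|^2-2\eta\langle q_t,p_t\rangle,\tag{5.5}
$$
$$
\|D_t\|+\Big(\int_0^t\|q\|^2\Big)^{1/2}\le Ce^{2\int_0^t\nu}\Big[\|D_0\|+\Big(\int_0^t\|p\|^2\Big)^{1/2}+\int_0^t\|h\|\Big].\tag{5.6}
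$$
*Two relaxations are allowed.*

- *The supremum in $N$ may be restricted to a convex set containing $0$ and all rows of $W_t,W'_t$.*
- *For $\phi=\phi_\star$, sample 1 may be omitted from $N$ at any step where $0\le r_{t,1},r'_{t,1}\le\sqrt k/(4\eta)$ and all negative units of both networks have $|\langle w,x_1\rangle|\le1$.*

**Lemma 5.3 (Changing one unit).** *Let two GD runs differ only in $w_{\ell,0}$, with both values of norm at most $2\sqrt d$. Let $D_t$ be the difference of the other rows, and let $\nu$ be as in Lemma 5.2. If $T\ge1$ and $\eta t\le2T$, then*
$$
\|w_{\ell,t}\|\le2e^{\int_0^t\nu}\sqrt d,\qquad \|D_t\|+\int_0^t\|r-r'\|\le Ce^{3\int_0^t\nu}\,T\sqrt{n/k}.\tag{5.7}
$$
*Define $\Theta_0=\mathrm{id}$ and $\Theta_{s+1}=\Theta_s-\eta a_\ell F_{r'_s}\circ\Theta_s$. If $\int_0^t\nu\le1$ without the relaxations, then $\Theta_t-\mathrm{id}$ is odd and $(2\int_0^t\nu)$-Lipschitz, and*
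$$
\|w_{\ell,t}-\Theta_t(w_{\ell,0})\|\le CTn/(k\sqrt d).\tag{5.8}
$$

We choose the second run as follows. Let $\Omega$ be an event and $\tau$ a bounded integer-valued random variable. Fix the data and all rows of $W_0$ except row $\ell$. Among the values of $w_{\ell,0}$ for which $\Omega$ holds, if there are any, choose one that maximizes $\tau$. We call the resulting run the *$\ell$-companion* and mark its quantities with primes. It lies in $\Omega$, it does not depend on the actual $w_{\ell,0}$, and $\tau'\ge\tau$ on $\Omega$.

### 5.3 Proof of the lower bound (Theorem 2.1)

Negating $y$ and exchanging the positive and negative units preserves the dynamics, so assume $y_1<0$. Condition on $e:=x_1$ and write
$$
x_i=\xi_ie+\sqrt{1-\xi_i^2}\,\bar x_i\quad(i\ge2),\qquad w_\ell=z_\ell e+u_\ell,\qquad \bar x_i,u_\ell\in e^\perp .
$$
Let $\bar y=(y_2,\dots,y_n)$. The objects $\bar X$, $U_0$, $z_0$ and $(\xi,\bar y)$ are independent. Given $\bar y$, the $\xi_i$ are independent and symmetric, with density $1+\gamma\sigma_i\operatorname{sgn}y_i$ relative to their original law. Hence
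$$
\mathbb E[\xi_i^2\mid\bar y]=(1+\gamma\kappa\operatorname{sgn}y_i)/d,\qquad \kappa:=d\,\mathbb E[\xi_i^2\sigma_i]\in[c,1].\tag{5.9}
$$
Set
$$
\Lambda=\kappa\gamma\Gamma=\kappa A\sqrt{\log n},\quad T=d^{\varepsilon/20},\quad t_2=\lceil T/\eta\rceil,\quad Y=\sqrt{n/k},\quad\omega=\sqrt{d/n}.
$$
We write $a\lessapprox b$ if $a\le n^{C\delta}b$ for large $d$, with a numerical $C$. We take $\delta$ so small that each of the finitely many hidden factors is at most $T^{1/100}$. The hypotheses give
$$
\Gamma,\ e^{C\Lambda}\lessapprox1,\qquad \|X\|/\sqrt k\lessapprox\omega,\qquad \sqrt k\le\omega^{-2},\qquad \omega,\ \omega Y,\ \sqrt n/d\lessapprox T^{-10}.
$$

**The reference run.** Run GD from $U_0$ on the data $(\bar x_i,y_i)_{i\ge2}$ with step size $\eta$, and mark its quantities with bars. For $t<t_2$ define the rates
$$
\lambda_{\ell,t}=-\frac\Lambda n\sum_{i\ge2}\bar r_{t,i}\operatorname{sgn}(y_i)\,\phi''(\langle u_{\ell,0},\bar x_i\rangle),\qquad \bar\lambda=\Lambda\mu\|\bar y\|_1/n .
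$$
The following lemma is proved in Appendix B.

**Lemma 5.4.** *W.h.p., for all $\ell,i$:*

1. *$\int_0^{t_2}\bar N(\bar r)\lessapprox T^{-8}$, and $\|\bar r_t\|_\infty\lessapprox T/\omega$ for $t<t_2$.*
2. *$|\langle\bar u_{\ell,t}-u_{\ell,0},\bar x_i\rangle|\lessapprox T^{-8}$ for $t\le t_2$.*
3. *$\sigma_{\min}(\bar J(\bar U_t))\ge c$ for $t\le t_2$, and $\int_0^{t_2}(\|\bar r\|+\|\bar g\|)\le C\sqrt n$.*
4. *$c\Lambda\le\bar\lambda\le\Lambda$ and $\int_0^{t_2}\max_\ell|\lambda_\ell|\le C\Lambda$. For $t<t_2$, we have $\lambda_{\ell,t}\ge-T^{-7}$ and $|\lambda_{\ell,t}-\bar\lambda|\le\bar\lambda\eta t+T^{-7}$.*

From now on we put $\bar r_t=0$ and $\lambda_{\ell,t}=0$ for $t\ge t_2$.

**Dynamics along $e$.** Let $t_1$ be the least integer with $e^{\bar\lambda\eta t_1}\ge12\sqrt{\log n}$. Let $Z=e^{C_0\Lambda}$ for a large constant $C_0$. The next two lemmas are proved in Appendix C.

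**Lemma 5.5.** *W.h.p. the following holds for every $\tau\le\infty$ and every sequence started at $z_0$. Suppose that for $t<\tau$,*
$$
z_{\ell,t}=z_{\ell,0}+a_\ell\int_0^t\big(\lambda_\ell z_\ell-\rho\,\phi'(z_\ell)\big)+b_{\ell,t},\qquad \rho_t=\frac1k\sum_\ell a_\ell\phi(z_{\ell,t})-\frac{y_1}{\sqrt k},\tag{5.10}
$$
*with $|b_{\ell,t}|\le T^{-1/10}$. Then $|z_{\ell,t}|\le Z$ for $t<\tau$, and $\int_0^{t_1\wedge\tau}|\rho|\le1$. For $t_1\le t<\tau$, every negative unit has $|z_{\ell,t}|\le1/2$, and hence $\rho_t>0$.*

We extend vectors indexed by $i\ge2$ by a zero first entry, and write $\hat r$ for $r$ with its first entry set to zero. For the rest of this proof, $N$ is taken over the slab $\{|z|\le Z\}$. Let $H_v(w)=\langle F_v(w),e\rangle$, and let $\beta(v)$ be the supremum of $\|\nabla_uH_v\|$ over the slab. Whenever $v_1=0$, we have for all $w$
$$
\|\nabla H_v(w)\|\le\|X\|\|\xi\|_\infty\|v\|/\sqrt k\lessapprox\|v\|/\sqrt n.\tag{5.11}
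$$

**Lemma 5.6.** *W.h.p. $\int_0^{t_2}N(\bar r)\le C\Lambda$, $\beta(\bar r_t)\lessapprox T\omega$ for all $t$, and*
$$
\int_0^{t_2}\max\big|H_{\bar r}(u+ze)+\lambda_\ell z\big|\lessapprox T^{-7}.\tag{5.12}
$$
*The maximum at step $t$ is over $\ell$, $|z|\le Z$ and $u\in\{u_{\ell,0},\bar u_{\ell,t}\}$.*

**The true run.** The true preactivations satisfy (5.10) exactly, with
$$
b_{\ell,t}=-a_\ell\int_0^t\big(H_{\hat r}(w_\ell)+\lambda_\ell z_\ell\big).
$$
Let $\tau$ be the first step at which some $|b_{\ell,t}|$ exceeds $T^{-1/10}$. Our goal is to show that $\tau=\infty$. Let $J^\perp$ be the Jacobian of $(f_i)_{i\ge2}$ with respect to $U$. The next two lemmas are proved in Appendix D.

**Lemma 5.7.** *There is an event $\Omega$ of probability $1-o(1)$ on which Lemmas 5.1 and 5.4–5.6 hold and, for all $t<\tau$,*
$$
\sigma_{\min}(J^\perp(W_t))\ge c,\qquad\|W_t-W_0\|\le C\sqrt n,\tag{5.13}
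$$
$$
\|\hat r_t\|+\|J(W_t)^T\hat r_t\|+|\rho_t|\,\|\phi'(z_t)\|\lessapprox\|g_t\|.\tag{5.14}
$$
*Moreover, on $\Omega$,*
$$
\int_0^\tau\|g\|\lessapprox\sqrt n,\qquad \int_{t_2}^\tau\|g\|+\int_0^\tau\|\hat r-\bar r\|\lessapprox T^{-1/4}\sqrt k,\tag{5.15}
$$
$$
\int_0^\tau N(\hat r)\le C\Lambda,\qquad\int_0^\tau\beta(\hat r)\lessapprox T^{-1/4}/Y.\tag{5.16}
$$
*If also $\tau=\infty$, then $\mathcal L(W_t)\to y_1^2/2$.*

**Lemma 5.8.** *If two runs in $\Omega$ differ only in $w_{\ell,0}$, then for every finite $t\le\tau\wedge\tau'$,*
$$
\Big\|\int_0^t(\hat r-\hat r')\Big\|\lessapprox T^{-1/8}/\omega .
$$

**No unit returns.** Fix a finite horizon $t_3$. For each $\ell$ take the $\ell$-companion for $\Omega$ and $\tau\wedge t_3$. Define
$$
S_1(w)=\int_0^{\tau'\wedge t_3}\|F_{\hat r'}(w)\|,\qquad S_2(u)=\int_0^{\tau'\wedge t_3}|H_{\hat r'}(u)| .
$$
These functions do not depend on $w_{\ell,0}$.

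By (5.2), (5.14) and (5.15), the Lipschitz constant of $S_1$ on $\mathbb R^d$ is $\lessapprox Y$. For Gaussian $w$ we have $\mathbb E\|F_v(w)\|^2=v^T\Sigma v/k$, and
$$
\|\Sigma^{1/2}\hat r'_t\|\le2\|J(W'_0)^T\hat r'_t\|\le2\|J(W'_t)^T\hat r'_t\|+C\sqrt n\,N(\hat r'_t).
$$
So $\mathbb ES_1\lessapprox Y$ by Lemma 5.7. On $e^\perp$, each $H_{\hat r'_t}$ is odd and $\beta(\hat r'_t)$-Lipschitz. So both the mean and the Lipschitz constant of $S_2$ are $\lessapprox T^{-1/4}$. Gaussian concentration and a union bound show that on $\Omega$, except with probability $n^{-8}$,
$$
S_1(w_{\ell,0})\lessapprox Y,\qquad S_2(u_{\ell,0})\lessapprox T^{-1/4}\qquad\text{for all }\ell.
$$

The field $F_v$ is linear in $v$, with $\|F_v\|\lessapprox\omega\|v\|$. Lemma 5.8 therefore transfers these bounds to the true run. For $t\le\tau\wedge t_3$,
$$
\Big\|\int_0^tF_{\hat r}(w_{\ell,0})\Big\|\lessapprox Y,\qquad\Big|\int_0^tH_{\hat r}(u_{\ell,0})\Big|\lessapprox T^{-1/8}.\tag{5.17}
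$$
Sample 1 exerts no force on $u_\ell$. Hence
$$
\|u_{\ell,t}-u_{\ell,0}\|\le\Big\|\int_0^tF_{\hat r}(w_{\ell,0})\Big\|+\int_0^tN(\hat r)\big(\|u_\ell-u_{\ell,0}\|+2Z\big),
$$
and Grönwall's inequality with (5.16) gives $\|u_{\ell,t}-u_{\ell,0}\|\lessapprox Y$. Finally,
$$
|b_{\ell,t}|\le\Big|\int_0^tH_{\hat r}(u_{\ell,0})\Big|+\int_0^t\big|H_{\hat r}(u_{\ell,0}+z_\ell e)-H_{\hat r}(u_{\ell,0})+\lambda_\ell z_\ell\big|+\int_0^t\beta(\hat r)\|u_\ell-u_{\ell,0}\|.
$$
The first term is $\lessapprox T^{-1/8}$ by (5.17). In the second, replacing $\hat r$ by $\bar r$ costs at most $ZL\int_0^t\|\hat r-\bar r\|\lessapprox T^{-1/4}$, and (5.12) bounds what remains. The third is $\lessapprox T^{-1/4}$ by (5.16).

Thus $|b_{\ell,t}|<T^{-1/10}$ for all $t\le\tau\wedge t_3$, which forces $\tau>t_3$. No bound depends on $t_3$, so $\mathbb P(\Omega\cap\{\tau<\infty\})\le n^{-8}$.

**Completing the proof.** Suppose $\Omega$ holds and $\tau=\infty$. By (5.15) the iterates converge. By (5.14), $\hat r_t\to0$. All negative units of $W_\infty$ have $|z_\ell|\le1/2$. So $f_1\ge0$, and hence $\mathcal L\ge y_1^2/2$, in a neighborhood of $W_\infty$. Since $\mathcal L(W_\infty)=y_1^2/2$, claims 1 and 2 follow.

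The first part of claim 3 is Lemma 5.1. For the second, start from $W_\infty$ and add $\pm h$ to $z_\ell$ for each negative unit. By Taylor expansion and Hoeffding's inequality, there is a choice of signs such that, for all $h\in[0,5]$, each $f_i$ with $i\ge2$ changes by $\lessapprox d^{-1/2}+\sqrt k/d$. Thus $\|\hat r\|\lessapprox T^{-10}\sqrt k=o(1/L)$. Also $J^\perp$ changes by at most $5\|X\|\|\xi\|_\infty=o(1)$. At $h=5$ we have $f_1<-\sqrt k$, so some $h$ gives $f_1=y_1$.

We now adjust $U$, which does not affect $f_1$. By [1, Corollary 6.11], if a bounded $L$-Lipschitz Jacobian has $\sigma_{\min}\ge2\alpha$ at a point with residual norm $\varrho\le\alpha^2/(4L)$, then an exact solution lies within distance $4\varrho/\alpha$. This gives the interpolant. ∎

### 5.4 Proof of the upper bound (Theorem 2.3)

For $k>n^3$ the claim follows from [1, Theorem 2.1], so assume $k\le n^3$. Let $\Omega$ be the event of Lemma 5.1, and let $\theta=c_0/\log n$ for a small constant $c_0$. The force of the other samples along $x_i$ is
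$$
\Psi_{i,t}(w)=\frac1{\sqrt k}\sum_{j\ne i}r_{t,j}\langle x_i,x_j\rangle\phi'(\langle w,x_j\rangle).
$$
It is odd and $C\Gamma\sqrt{\log n}\,\|r_t\|/\sqrt n$-Lipschitz. Put $\psi_{\ell,t}=\max_i|\Psi_{i,t}(w_{\ell,t})|$. Let $\tau$ be the first $t$ at which some $\int_0^t\psi_\ell$ exceeds $\theta$.

We claim that on $\Omega$, for $t<\tau$,
$$
\max_{\ell,i}|\langle w_{\ell,t}-w_{\ell,0},x_i\rangle|\le C\theta,\qquad\sigma_{\min}(J(W_t))\ge c.\tag{5.18}
$$
Suppose this holds for all $s<t$. Then (5.4) gives $\|r_{s+1}\|\le(1-c\eta)\|r_s\|$ and $\eta\|g_s\|\le C(\|r_s\|-\|r_{s+1}\|)$. The path so far therefore has length at most $C\sqrt n$. By the mean value theorem,
$$
|r_{s+1,i}-(1-\eta K_{i,s})r_{s,i}|\le\frac{\eta B}{\sqrt k}\sum_\ell\psi_{\ell,s}.
$$
Here $K_{i,s}$ is the average over $\ell$ of $\phi'(\langle w_{\ell,s},x_i\rangle)$ times the mean slope of $\phi$ along the step. One step moves a unit by at most $C\sqrt{d/k}\le\theta$. So $K_{i,s}$ is within $C\theta$ of $(J(W_0)J(W_0)^T)_{ii}$, and $c\le K_{i,s}\le B^2$. Summing over $s$ gives
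$$
\int_0^{t+1}\|r\|_\infty\le C\big(\|r_0\|_\infty+\theta\sqrt k\big)\le C\theta\sqrt k .
$$
The preactivation in (5.18) moves by at most $\int_0^t(B\|r\|_\infty/\sqrt k+\psi_\ell)\le C\theta$. By (5.3), $\|J(W_t)-J(W_0)\|^2\le C\log n\,(\theta^2+\Gamma^2)=o(1)$. This proves (5.18). By (5.2) we also get $\int_0^\tau N(r)\le C\log n\,(\theta+\Gamma)\le1$.

Take $T=C\log n$ and $t_3=\lceil T/\eta\rceil$, and use the $\ell$-companion for $\Omega$ and $\tau\wedge t_3$. Lemma 5.3 gives
$$
\int_0^{\tau\wedge t_3}\psi_\ell\le\int_0^{\tau'\wedge t_3}\max_i\big|\Psi'_i(\Theta(w_{\ell,0}))\big|+\frac{CTn}{k\sqrt d}.
$$
As a function of $w_{\ell,0}$, the integral on the right is $C\Gamma\sqrt{\log n}$-Lipschitz. Each $\Psi'_{i,s}\circ\Theta_s$ is odd, so the integral has mean at most $C\Gamma\log n$. It is therefore at most $C\Gamma\log n$, except with probability $n^{-10}$.

The width hypothesis gives $k\ge Cn\log^4n/\sqrt d$ and makes $\Gamma\log^2n$ small. So w.h.p. the right side is at most $\theta/2$ for all $\ell$. Then $\tau>t_3$ and $\|r_{t_3}\|\le n^{-2}$. Since $\psi_{\ell,t}\le C\|r_t\|$, later steps add at most $Cn^{-2}$ to $\int\psi_\ell$. Hence $\tau=\infty$, and the rate and path bounds above hold for all $t$. ∎

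## A Proofs for stability

### A.1 Proof of Lemma 5.2

Drop the index $t$ and put $m=J(W)^Tr-J(W')^Tr'$. Expand $\langle r,f\rangle$ at $W$ and $\langle r',f\rangle$ at $W'$. Adding the two Taylor inequalities gives
$$
\langle D,m\rangle\ge\langle q,q+p\rangle-\nu\|D\|^2 .
$$
Also $m=J(W)^Tq+(J(W)-J(W'))^Tr'$, so $\eta^2\|m\|^2\le\eta\|q\|^2+4\eta^2\nu^2\|D\|^2$. Expanding $\|D-\eta m\|^2$ proves (5.5). Only segments between corresponding rows were used, which justifies the first relaxation.

For the second, let $\rho'=r'_1/\sqrt k$ and $S=\|\phi'(Wx_1)-\phi'(W'x_1)\|^2$. Negative units contribute nothing at sample 1. Since $\phi_\star$ is convex and $\phi_\star''\le1$,
$$
\phi(z)-\phi(z')-\phi'(z')(z-z')\ge\tfrac12(\phi'(z)-\phi'(z'))^2 .
$$
So the Taylor remainders of sample 1 add at least $\rho'S/2$ to $\langle D,m\rangle$. Sample 1 adds at most $4\eta^2\rho'^2S$ to the bound on $\eta^2\|m\|^2$. The net effect is nonpositive because $4\eta\rho'\le1$.

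Finally, let $V_t^2=\|D_t\|^2+\frac12\int_0^t\|q\|^2$. Then (5.5) gives
$$
V_{t+1}\le\big((1+3\eta\nu_t)V_t^2+2\eta\|p_t\|^2\big)^{1/2}+\eta\|h_t\|,
$$
and induction yields (5.6). ∎

### A.2 Proof of Lemma 5.3

Since $F_v(0)=0$, we have $\|w_{\ell,s+1}\|\le(1+\eta\nu_s)\|w_{\ell,s}\|$. Under the second relaxation, sample 1 only shrinks $|\langle w_\ell,x_1\rangle|$, so this still holds.

Apply Lemma 5.2 to the units other than $\ell$. Then $D_0=0$ and $h=0$, and $-p_s$ is the difference of the outputs of unit $\ell$. Thus $\|p_s\|\le Ce^{\int_0^s\nu}\sqrt{n/k}$, and (5.7) follows by Cauchy–Schwarz.

The map $\Theta_t-\mathrm{id}$ has Lipschitz constant at most $e^{\int_0^t\nu}-1$. Grönwall's inequality, $\|F_r-F_{r'}\|\le B\|X\|\|r-r'\|/\sqrt k$ and (5.7) give (5.8). ∎

## B The reference run (Proof of Lemma 5.4)

In this appendix we drop the bars, except on $\bar\lambda$, and condition on inputs satisfying Lemma 5.1(a,b).

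We have $\phi''(s)=\int_0^1\mathbf 1\{1+h\le|s|\le3-h\}\,dh$, an ordinary integral. Hence every vector $\phi''(Xu)$ is a convex combination of members of a fixed set $\Pi\subset\{0,1\}^{n-1}$. Each member is determined by four half-spaces, so $|\Pi|\le n^{Cd}$.

Suppose a random vector $v$ and an event $\mathcal G$ satisfy
$$
\mathbb P\big(\mathcal G\cap\{|\langle v,\chi\rangle|>sM\|\chi\|\}\big)\le2e^{-cs^2}\quad\text{for all fixed }\chi\text{ and }s>0.
$$
Then on $\mathcal G$, except with probability $n^{-10}$,
$$
\|v\|_\infty\le CM\sqrt{\log n},\qquad N(v)\le M\log^2n\,\sqrt{n/(kd)}.\tag{B.1}
$$
The first bound is a union bound. For the second, $\sqrt kN(v)\le2\max|\langle v,\chi\rangle|$, where $\chi_i=\pi_i\langle\zeta,x_i\rangle^2$, $\pi\in\Pi$, and $\zeta$ ranges over a $1/4$-net of the sphere. By Lemma 5.1(a), the $d$ largest entries of $\chi$ sum to at most $C\log n$. We bound their contribution using $\|v\|_\infty$. The remaining entries form a vector of norm at most $C\sqrt n\log n/d$. A union bound over these $n^{Cd}$ vectors gives (B.1).

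### B.1 The residual has small curvature (part 1)

Put $M_t=T\log^2n\,\big(Y+(\eta(t+1))^{-1/2}\big)$ and $\nu_t=M_t\log^2n\sqrt{n/(kd)}$. Then $M_t\lessapprox T/\omega$ and $\int_0^{t_2}\nu\lessapprox T^2\omega Y\lessapprox T^{-8}$. Let $\mathcal G_t$ be the set of $(y,U_0)$ with $\|f(U_0)\|\le2\sqrt n$ and $N(r_s)\le\nu_s$ for all $s<t$.

We first show that $r_t$ is $M_t$-Lipschitz on $\mathcal G_t$ for $t\le t_2$. Take two points of $\mathcal G_t$ at distance $\varrho$. Lemma 5.2 with $p=y-y'$ gives
$$
\max_{s\le t}\|D_s\|+\Big(\int_0^t\|q\|^2\Big)^{1/2}\le C\sqrt T\varrho.\tag{B.2}
$$
Let $\tilde J_s$ be the average Jacobian along step $s$, so that $r_{s+1}=r_s-\eta\tilde J_sg_s$. With $m_s=g_s-g'_s$,
$$
q_{s+1}=(q_s-\eta J_sm_s)-\eta(\tilde J_s-J_s)m_s-\eta(\tilde J_s-\tilde J'_s)g'_s .
$$
Write $m_s=J_s^Tq_s+v_s$, where $\|v_s\|\le3L\sqrt n\|D_s\|$. Then
$$
\|q_s-\eta J_sm_s\|^2\le\|q_s\|^2-\tfrac32\eta\|m_s\|^2+2\eta\langle v_s,m_s\rangle\le\|q_s\|^2+\eta\|v_s\|^2 .
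$$
Since $\eta m_s=D_s-D_{s+1}$, the other two terms have norm at most $2\eta L(\|g_s\|+\|g'_s\|)\max\|D\|$. By (5.4), $\int_0^t\|g\|\le C\sqrt{Tn}$, and likewise for $g'$. Therefore $\|q_t\|\le\|q_s\|+CTY\varrho\log n$ for all $s\le t$. Averaging over $s<t$ with (B.2) gives $\|q_t\|\le M_t\varrho$. For $t=0$, use $\|q_0\|\le(1+\|X\|)\varrho$.

Now let $\iota$ negate $y$ and exchange the positive and negative rows of $U_0$. This isometry preserves the law of $(y,U_0)$, preserves $\mathcal G_t$, and negates $r_t$. Extend $\langle r_t,\chi\rangle$ from $\mathcal G_t$ to an $M_t\|\chi\|$-Lipschitz function $\Phi$ on the whole space. Then $(\Phi-\Phi\circ\iota)/2$ is also such an extension, and it has mean zero.

Concentration on the product of the label sphere and Gaussian space now verifies the hypothesis of (B.1) with $M=M_t$. Hence $\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})\le n^{-10}$. Summing over $t<t_2\le n$ proves part 1.

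### B.2 Preactivations move little (part 2)

Take the $\ell$-companion for the event $\mathcal G_{t_2}\cap\{\|u_{\ell,0}\|\le2\sqrt d\}$ and the constant time $t_2$. The function $\langle\Theta_t(u)-u,x_i\rangle$ is odd with Lipschitz constant $\lessapprox T^{-8}$. So its absolute value at $u_{\ell,0}$ is $\lessapprox T^{-8}$, except with probability $n^{-10}$. The error in (5.8) is $\lessapprox T\omega Y\lessapprox T^{-9}$. A union bound over $\ell,i,t$ finishes the proof.

### B.3 The Jacobian stays nondegenerate (part 3)

Define the linear map
$$
\mathcal K(U)v=\frac1k\sum_\ell u_{\ell,0}\otimes X^T\big(v\odot\phi'(Xu_\ell)\big).
$$
By Lemma 5.1(d), $\|\mathcal K(U)v\|\le2\|J(U)^Tv\|$. Stein's identity gives $\mathbb E\,\mathcal K(U_0)v=\mu\sum_iv_ix_i\otimes x_i$. By Lemma 5.1(b), this has norm at least $c\|\Sigma^{1/2}v\|$.

Put $P_\ell=k^{-1/2}X^T\operatorname{diag}(\phi'(Xu_{\ell,0}))\Sigma^{-1/2}$. Then $\sum_\ell\mathbb EP_\ell^TP_\ell=I$ and $\|P_\ell\|^2\le Cn/(dk)$. Let $R_\ell=u_{\ell,0}\otimes(C_\ell P_\ell)$, where $C_\ell$ is a fixed matrix function of $u_{\ell,0}$ of norm at most one. Truncate to $\|u_{\ell,0}\|\le2\sqrt d$, which changes means by an exponentially small amount. Then
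$$
\|R_\ell\|\le\sqrt d,\qquad\Big\|\sum_\ell\mathbb ER_\ell^TR_\ell\Big\|\le4d,\qquad\Big\|\sum_\ell\mathbb ER_\ell R_\ell^T\Big\|\le Cn/d\le d .
$$
The matrix Bernstein inequality and $\sum a_\ell=0$ give, w.h.p.,
$$
\Big\|\sum_\ell(R_\ell-\mathbb ER_\ell)\Big\|+\Big\|\sum_\ell a_\ell R_\ell\Big\|\lessapprox\sqrt d.\tag{B.3}
$$
With $C_\ell=I$ we have $\mathcal K(U_0)\Sigma^{-1/2}=k^{-1/2}\sum R_\ell$. Since $\sqrt{d/k}=\omega Y$, this shows $\|\mathcal K(U_0)v\|\ge c\|v\|$ for all $v$.

Let $\Delta=U_t-U_0$, $v_0=-\int_0^tr$ and $V=J_0^Tv_0$. By (5.4) and part 1, $\|\Delta\|\le C\sqrt{Tn}$ and $\|\Delta-V\|\lessapprox T^{-7}\sqrt n$. In particular $\|\Sigma^{1/2}v_0\|\le C\sqrt{Tn}$. Since $\phi''$ is Lipschitz, part 2 gives
$$
\phi'(U_tX^T)-\phi'(U_0X^T)=E_1+E_2,\qquad E_1=\phi''(U_0X^T)\odot(VX^T),\qquad\|E_2\|_F\lessapprox T^{-7}\|X\|\sqrt n .
$$
With $C_\ell=\operatorname{diag}(\phi''(Xu_{\ell,0}))X/\|X\|$, the vectorization of $U_0^TE_1$ is $\|X\|\sum a_\ell R_\ell\Sigma^{1/2}v_0$. So (B.3) gives $\|U_0^TE_1\|_F\lessapprox\|X\|\sqrt{dTn}$.

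Let $m_i$ be the columns of $U_0^T(E_1+E_2)/k$. The last two bounds give $\sum\|m_i\|^2\lessapprox T^{-14}d$, and part 2 gives $\max\|m_i\|\lessapprox T^{-8}$. Since $(\mathcal K(U_t)-\mathcal K(U_0))v=\sum v_im_i\otimes x_i$, (5.3) shows that this operator has norm $o(1)$. Hence $\sigma_{\min}(J(U_t))\ge c$. By (5.4), $c\eta\|r_t\|\le\eta\|g_t\|\le C(\|r_t\|-\|r_{t+1}\|)$, and summing completes part 3.

### B.4 The contraction rates (part 4)

W.h.p. $n/2\le\|y\|_1\le n$. Also $|\lambda_{\ell,t}|\le\Lambda\|r_t\|/\sqrt n$. With part 3, these give the first two claims.

Let $Q=I-\eta J_0J_0^T$ and $\chi=\operatorname{sgn}(y)\odot\phi''(Xu_{\ell,0})$. Given $U_0$ and $|y|$, the signs of $y$ are independent and uniform. So (B.1) gives $N(Q^j\chi)\lessapprox\omega$. The Hanson–Wright inequality gives $\|J_0^TQ^j\chi\|\le\|J_0^T\chi\|\lessapprox\sqrt n$. These hold w.h.p. for all $\ell$ and $j\le t_2$. Unroll the recursion
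$$
r_{s+1}=Qr_s-\eta J_0(J_s-J_0)^Tr_s-\eta(\tilde J_s-J_0)g_s
$$
and pair it with $\chi$. Since $\|U_s-U_0\|\le C\sqrt n$, we get
$$
|\langle r_t-Q^tr_0,\chi\rangle|\lessapprox n\int_0^tN(r)+\omega\sqrt n\int_0^t\|g\|\lessapprox T^{-8}n .
$$
Now $r_0=f(U_0)-y$. Apply Hoeffding's inequality to the term with $f(U_0)$ and Hanson–Wright to the term with $y$. Up to an error $\lessapprox\sqrt n$,
$$
-\langle Q^tr_0,\chi\rangle=\sum_i(Q^t)_{ii}\,|y_i|\,\phi''(\langle u_{\ell,0},x_i\rangle).
$$
Here $(1-\eta t)_+\le(Q^t)_{ii}\le1$, because the diagonal of $J_0J_0^T$ is at most one. Finally, $n^{-1}\sum_i|y_i|\phi''(\langle u,x_i\rangle)$ is $Cd^{-1/2}$-Lipschitz in $u$ and has Gaussian mean $\mu\|y\|_1/n$. Both remaining claims follow. ∎

## C Dynamics along the first input

### C.1 Proof of Lemma 5.5

Assume Lemmas 5.1 and 5.4 hold and $k^{-1}\|z_0\|_1\le1$, which is the case w.h.p. All steps below are before $\tau$. Put $\tilde z=z-b$, so that
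$$
\tilde z_{\ell,t+1}=\tilde z_{\ell,t}+\eta a_\ell\big(\lambda_{\ell,t}z_{\ell,t}-\rho_t\phi'(z_{\ell,t})\big).
$$
We have $\eta t_1=O(\log\log n/\sqrt{\log n})$. Hence $\int_0^{t_1}\max_\ell|\lambda_\ell-\bar\lambda|=o(1)$.

Let $m_t=2+k^{-1}\|\tilde z_t\|_1$. Then $|\rho_t|\le m_t$ and $m_{t+1}\le(1+\eta\max_\ell|\lambda_{\ell,t}|+\eta)m_t$. So $m_t\le4e^{\bar\lambda\eta t}$ for $t\le t_1$, and
$$
\int_0^{t_1\wedge\tau}|\rho|\le60\sqrt{\log n}/\bar\lambda\le0.1
$$
once $A$ is large enough. This fixes $A$. For a negative unit, $|\phi'(z)|\le|z|$ gives
$$
|\tilde z_{\ell,t+1}|\le(1-\eta\lambda_{\ell,t}+\eta|\rho_t|)|\tilde z_{\ell,t}|+\eta(|\lambda_{\ell,t}|+|\rho_t|)T^{-1/10}.
$$
Therefore $|\tilde z_{\ell,t_1}|\le e^{0.1}/4+o(1)<0.3$. After $t_1$, the terms with $\rho$ vanish as long as $|z_\ell|\le1$. The negative part of $\lambda_\ell$ has integral at most $2T^{-6}$, and $T^{-1/10}\int|\lambda_\ell|=o(1)$. By induction, $|z_{\ell,t}|\le0.3+o(1)$ and $\rho_t>0$.

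It remains to prove $|z|\le Z$, which we do by induction. It implies $\eta|\rho|\le\eta(Z+1)\le1/2$. For a positive unit after $t_1$, the term with $\rho$ is nonzero only if $|z_\ell|>1$, and it then decreases $|\tilde z_\ell|$. So for every unit, $1+|\tilde z_\ell|$ grows in one step by a factor of at most $1+\eta|\lambda_{\ell,t}|+\eta|\rho_t|\mathbf 1_{t<t_1}$. The product of these factors is at most $e^{C\Lambda+1}$, which gives the claim for large $C_0$. ∎

### C.2 Proof of Lemma 5.6

Fix $t<t_2$, put $v=\bar r_t$, and take $w=u+ze$ with $|z|\le Z$. Since $\phi''$ is Lipschitz and compactly supported,
$$
|\phi''(\langle w,x_i\rangle)-\phi''(\langle u,\bar x_i\rangle)|\lessapprox d^{-1/2}
$$
uniformly in $u$. By (5.1), up to an error $\lessapprox\omega$, the matrix $\nabla F_v(w)$ equals
$$
k^{-1/2}\sum_iv_i\phi''(\langle u,\bar x_i\rangle)(\bar x_i+\xi_ie)(\bar x_i+\xi_ie)^T .
$$
Condition on the reference run. The $\xi_i$ are then independent and symmetric, with sub-Gaussian norm at most $C/\sqrt d$. We treat the three blocks in turn.

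- The block on $e^\perp$ is $\nabla\bar F_v(u)$.
- For the mixed block, (5.1) and Lemma 5.4 give $\|\bar X^T\operatorname{diag}(v\odot v)\bar X\|\lessapprox T^2n/d$. Hoeffding's inequality, with a union bound over $\Pi$ and a net, bounds this block by $\lessapprox T\omega$.
- For the entry along $e$, use Bernstein's inequality with a union bound over $\Pi$. The deviation from the mean is $\lessapprox(\sqrt d\|v\|+d\|v\|_\infty)/(d\sqrt k)\lessapprox T\omega$.

By (5.9), the mean of the last entry is
$$
\frac1d\operatorname{tr}\nabla\bar F_v(u)+\frac\Lambda n\sum_iv_i\operatorname{sgn}(y_i)\phi''(\langle u,\bar x_i\rangle).
$$
The two terms are bounded by $\bar N(v)$ and $\Lambda\|v\|/\sqrt n$. With Lemma 5.4, this proves the claims on $N$ and $\beta$.

Now let $u\in\{u_{\ell,0},\bar u_{\ell,t}\}$. By Lemma 5.4(2), the second term equals $-\lambda_{\ell,t}$ up to an error $\lessapprox T^{-8}$. Also $\langle u,x_i\rangle$ does not depend on the sign of $\xi_i$. Hoeffding's inequality over these signs gives $|H_v(u)|\lessapprox\omega$. Integrating $\partial_zH_v$ from $0$ to $z$ and summing over $t$ proves (5.12). ∎

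## D The true run

### D.1 Proof of Lemma 5.7

**Up to step $t_2$.** Let $z^*,\rho^*$ solve (5.10) with $b=0$. Define
$$
W^*_t=\bar U_t+z_t^*e^T,\qquad r^*_t=(\sqrt k\rho_t^*,\bar r_t).
$$
We apply Lemma 5.2 with $(W^*,r^*)$ as the primed sequence. Then $p_{t,1}=0$. For $i\ge2$, up to an error $\lessapprox\sqrt k/d$, Taylor expansion gives
$$
p_{t,i}=-\frac{\xi_i}{\sqrt k}\sum_\ell a_\ell z^*_{\ell,t}\phi'(\langle\bar u_{\ell,t},\bar x_i\rangle).
$$
Because $\phi$ is even, flipping the sign of $z_{\ell,0}$ flips $z^*_{\ell,t}$ and changes nothing else in this sum. By Hoeffding's inequality, w.h.p. the displayed expression has absolute value $\lessapprox d^{-1/2}$ for all $i$ and $t<t_2$. Let $\Omega$ be the intersection of this event with those of Lemmas 5.1 and 5.4–5.6. The rest of the proof is deterministic.

On $\Omega$ we have $\|p_t\|\lessapprox T^{-10}\sqrt k$. The components of $h_t$ along $e$ are bounded by (5.12). In each row, the component of $h_t$ in $e^\perp$ has norm at most
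$$
Z\beta(\bar r_t)+C\|\xi\|_\infty^2\|\bar X\|\|\bar r_t\|/\sqrt k\lessapprox T\omega,
$$
where we used the symmetry of $\nabla F$. So $\int_0^{t_2}\|h\|\lessapprox T^{-7}\sqrt k$.

By Lemma 5.5, the first relaxation applies before $\tau$, and the second applies between $t_1$ and $\tau$. We may therefore take
$$
\nu_t=N(\bar r_t)+L\|\hat r_t-\bar r_t\|+(|\rho_t|+|\rho^*_t|)\mathbf 1_{t<t_1}.
$$
As long as $L\int_0^t\|\hat r-\bar r\|\le1$, we have $\int_0^t\nu\le C\Lambda$, and (5.6) gives
$$
\|W_t-W_t^*\|+\int_0^t\|\hat r-\bar r\|\lessapprox T^{-6}\sqrt k.\tag{D.1}
$$
This implies $L\int_0^t\|\hat r-\bar r\|=o(1)$, and one more step adds at most $6\eta L\sqrt n=o(1)$. Hence (D.1) holds for all $t\le\tau\wedge t_2$.

Comparing the factors $\phi'$ entrywise gives $\|J^\perp(W^*_t)-\bar J(\bar U_t)\|\lessapprox\|\bar X\|/\sqrt d\lessapprox T^{-10}$. Also $L\|W_t-W^*_t\|=o(1)$ and $Z\sqrt k=o(\sqrt n)$. So Lemma 5.4(3) proves (5.13) for these $t$.

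**A Łojasiewicz inequality.** Consider any $t<\tau$ at which (5.13) holds. The gradient with respect to $U$ is $(J^\perp)^T\hat r$, so $\|\hat r\|\le C\|g\|$. By Lemma 5.1(c) and (5.11),
$$
\big\|(H_{\hat r}(w_\ell))_\ell\big\|\le\big\|(H_{\hat r}(w_{\ell,0}))_\ell\big\|+\sup_w\|\nabla H_{\hat r}(w)\|\,\|W-W_0\|\lessapprox\|\hat r\| .
$$
The gradient with respect to $z_\ell$ is $a_\ell(\rho\phi'(z_\ell)+H_{\hat r}(w_\ell))$. This proves (5.14).

For $t\ge t_1$, put $S=k^{-1}\sum_\ell\phi(z_\ell)$ and $\mathcal E=(\mathcal L-y_1^2/2)/k$. The negative units are inactive, so $\rho=S+|y_1|/\sqrt k$ and
$$
0\le\mathcal E\le\|\hat r\|^2/(2k)+\rho S .
$$
One step changes each $z_\ell$ by $o(1)$, so $\mathcal E\ge0$ at the next step too. For $|z|\le Z$ we have $\phi_\star(z)\le CZ|\phi_\star'(z)|^{3/2}$. Jensen's inequality gives $S^{4/3}\lessapprox\|\phi'(z)\|^2/k$. Since $\rho\ge S$, we have $(\rho S)^{5/3}\le\rho^2S^{4/3}$. With (5.14), we conclude that
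$$
\min(\mathcal E_t,\mathcal E_t^{5/3})\lessapprox\|g_t\|^2/k.\tag{D.2}
$$

**Decay and path length.** Combine (D.2) with (5.4), starting from $\mathcal E_{t_1}\le Cn/k$. While $\mathcal E\ge1$ it decays geometrically, and it reaches $1$ when $\eta t\lessapprox1$. After that, $\mathcal E^{-2/3}$ increases by at least $n^{-C\delta}\eta$ per step. So $\mathcal E_{t_2}\lessapprox T^{-3/2}$ if $\tau>t_2$. Moreover,
$$
\eta\|g_t\|\le\frac{2k(\mathcal E_t-\mathcal E_{t+1})}{\|g_t\|}\lessapprox\sqrt k\,(\mathcal E_t-\mathcal E_{t+1})\big(\mathcal E_t^{-1/2}+\mathcal E_t^{-5/6}\big).
$$
So, for as long as (5.13) holds and before $\tau$, the path from step $t$ has length $\lessapprox\sqrt k(\mathcal E_t^{1/2}+\mathcal E_t^{1/6})$. From $t_2$ this is $\lessapprox T^{-1/4}\sqrt k$, which is $o(1/L)$. Hence (5.13) persists until $\tau$, by induction.

The path from $t_1$ has length $\lessapprox\sqrt n$. The path before $t_1$ has length at most $C\sqrt n$, by (5.4) and $\eta t_1\le1$. With (D.1) and (5.14), this proves (5.15). Then (5.16) follows from (5.15), Lemma 5.6, (5.2) and (5.11). If $\tau=\infty$, then (D.2) gives $\mathcal E_t\to0$. ∎

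### D.2 Proof of Lemma 5.8

Use Lemmas 5.2 and 5.3 on the units other than $\ell$, with
$$
\nu_s=N(\hat r_s)+N(\hat r'_s)+(|\rho_s|+|\rho'_s|)\mathbf 1_{s<t_1}.
$$
The two runs share $t_1$, and $\int_0^t\nu\le C\Lambda$. Up to step $t_2$, (5.7) bounds both $\|D\|$ and the required integral by $\lessapprox TY\lessapprox T^{-9}/\omega$.

Now suppose $t>t_2$. Put $I_s=\int_{t_2}^s(\hat r-\hat r')$, and let $I^*$ and $D^*$ be the maxima of $\|I_s\|$ and $\|D_s\|$ over $t_2\le s\le t$. By (5.14) and (5.15), $\int_{t_2}^t\nu=o(1)$.

Let $J_s$ be $J^\perp(W_s)$ with unit $\ell$ removed. Removing a unit changes it by $\lessapprox\omega$, so $\sigma_{\min}(J_s)\ge c$. Its total variation after $t_2$ is at most $L\int_{t_2}^t\|g\|=o(1)$. Subtracting the updates of $U$ in the two runs gives
$$
\Big\|\int_{t_2}^sJ^T(\hat r-\hat r')\Big\|\le(2+o(1))D^* .
$$
By summation by parts, this integral equals $J_{s-1}^TI_s$ up to an error $o(I^*)$. Hence $I^*\le CD^*$.

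Next sum (5.5), using $-q_1^2-2q_1p_1\le p_1^2$ for sample 1 and summation by parts for the other samples. This gives
$$
(1-o(1))(D^*)^2\le\|D_{t_2}\|^2+\int_{t_2}^tp_1^2+2I^*\Big(\max_s\|p_s\|+\sum_{t_2\le s<t}\|p_{s+1}-p_s\|\Big).
$$
As in Appendix A.2, $\|p_s\|\lessapprox Y$. The total variation of $p$ is
$$
\lessapprox\omega\int_{t_2}^t(\|g\|+\|g'\|)\lessapprox T^{-1/4}/\omega .
$$
If unit $\ell$ is negative, then $p_1=0$. If it is positive, then convexity and (5.14) give
$$
\phi(z_\ell)^2/k\le\rho\,\phi(z_\ell)\le Z\rho\,|\phi'(z_\ell)|\lessapprox\|g\|,
$$
and the same holds in the other run. Thus $\int_{t_2}^tp_1^2\lessapprox T^{-1/4}\sqrt k\le T^{-1/4}\omega^{-2}$. Altogether,
$$
(D^*)^2\lessapprox T^{-1/4}\omega^{-2}+D^*T^{-1/4}\omega^{-1},
$$
so $I^*\le CD^*\lessapprox T^{-1/8}/\omega$. ∎
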